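# The cost of eigenvalue adjustment in nonparametric covariance estimation for longitudinal data

Claude

*Autonomous unpublished manuscript*

## Summary

A kernel covariance estimator is usually made positive semidefinite by deleting its negative eigenvalues. This cannot increase its integrated squared error, but the theory of efficient regression relies on uniform accuracy. We determine the uniform error for the local linear estimator with a nonrandom bandwidth $h$. Each of $n$ subjects has a fixed number of random visit times, the errors are sub-Gaussian, and the covariance is twice continuously differentiable apart from a positive nugget.

The adjusted estimator is uniformly consistent if and only if $nh^3\to\infty$, although $nh^2/\log n\to\infty$ suffices before adjustment. Among all nonnegative replacements of the eigenvalues, even those chosen by an oracle, the best worst-case uniform rate is exactly $n^{-2/7}$. The unadjusted estimator attains $(\log n/n)^{1/3}$.

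When $nh^3$ is small and the variances are estimated separately, the adjustment makes a diverging number of within-subject matrices indefinite. In a Gaussian partially linear model, with the covariance estimated from an independent sample and a smoother of rank $o(n^2h^5)$, the profile estimator then fails to be root-$n$ consistent.

*Some key words:* Covariance estimation; Eigenvector delocalization; Functional data analysis; Kernel method; Partially linear model; Uniform convergence.

## 1. Introduction

Efficient semiparametric regression for longitudinal data requires the within-subject covariance matrices (Wang et al., 2005). Li (2011) obtained them from a kernel estimator of the covariance function, and based his efficiency argument on its uniform consistency. That estimator need not be positive semidefinite, so his implementation deletes its negative eigenvalues. The same step is used by Cheng et al. (2016), and is implicit in covariance reconstruction from functional principal components (Yao et al., 2005). A version for stationary processes goes back to Hall et al. (1994).

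The justification for this step, given by Hall et al. (2008), is that it does not increase the $L^2$ error. Uniform rates are known for unadjusted estimators (Li & Hsing, 2010; Zhang & Wang, 2016; Berger & Holzmann, 2024). They are also known for estimated eigenfunctions under spectral gap conditions (Zhou et al., 2022; Holzmann & Wilk, 2026). These results do not cover the adjustment, which acts on many eigenvalues that are no larger than the noise.

We ask whether the adjustment preserves the uniform accuracy on which the regression theory rests. It does not, and we find the exact order of the loss. We then show that a polynomial loss remains in the worst case for every positive semidefinite estimator that keeps the estimated eigenfunctions. Finally, we show that the loss can reach the regression coefficient.

## 2. The model and data structure

There are $n$ independent subjects. Subject $i$ is observed at random times $T_i=(T_{i1},\ldots,T_{im})$ in $[0,1]$, where $m\geqslant2$ is fixed. We consider the partially linear model
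$$
Y_{ij}=X_{ij}^{\rm T}\beta+\theta(T_{ij})+\epsilon_{ij},\qquad \epsilon_{ij}=\epsilon_{i0}(T_{ij})+e_{ij}.
$$
Given the times, $\epsilon_{i0}$ is a centred process with covariance function $\mathcal R_0$. The $e_{ij}$ are centred, have variances $\sigma_1^2(T_{ij})$, and are independent of each other and of $\epsilon_{i0}$. The within-subject covariance matrix $\Sigma_i$ thus has off-diagonal entries $\mathcal R_0(T_{ij},T_{ik})$ and diagonal entries $\sigma^2(T_{ij})$, where $\sigma^2(t)=\mathcal R_0(t,t)+\sigma_1^2(t)$.

Let $\mathcal C(L)$ be the class of covariance functions whose partial derivatives of order at most two are continuous and bounded by $L$.

We identify a kernel with its integral operator on $L^2[0,1]$. Its supremum, Hilbert–Schmidt and trace norms are $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The symbol $\|\cdot\|$ denotes the operator norm, the $L^2$ norm of a function, or the Euclidean norm of a vector.

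## 3. The estimation procedure

### 3·1. The kernel covariance estimator

Let $\hat\epsilon_{ij}$ be residuals from an initial fit, and put $K_h(t)=h^{-1}K(t/h)$. The local linear estimator $\hat{\mathcal R}_0(s,t)$ is the fitted intercept $a_0$ in the minimization of
$$
\sum_{i=1}^n\sum_{j\ne k}\{\hat\epsilon_{ij}\hat\epsilon_{ik}-a_0-a_1(T_{ij}-s)-a_2(T_{ik}-t)\}^2K_h(T_{ij}-s)K_h(T_{ik}-t).
$$
A separate smoother of the squared residuals gives $\hat\sigma^2$. The matrix $\hat\Sigma_i$ has off-diagonal entries $\hat{\mathcal R}_0(T_{ij},T_{ik})$ and diagonal entries $\hat\sigma^2(T_{ij})$.

### 3·2. Adjusted covariance functions

Let $\hat\omega_k$ and $\hat\psi_k$ be the eigenvalues and eigenfunctions of $\hat{\mathcal R}_0$. The truncated estimator is
$$
\widetilde{\mathcal R}_0(s,t)=\sum_k\max(\hat\omega_k,0)\,\hat\psi_k(s)\hat\psi_k(t). \tag{1}
$$
As in Li (2011, equation (15)), $\widetilde\Sigma_i$ has off-diagonal entries $\widetilde{\mathcal R}_0(T_{ij},T_{ik})$ and diagonal entries $\hat\sigma^2(T_{ij})$.

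More generally, let $\mathfrak A_n$ be the set of continuous positive semidefinite kernels that commute with $\hat{\mathcal R}_0$. Each has the form $\sum_k\mu_k\hat\psi_k(s)\hat\psi_k(t)$, with $\mu_k\geqslant0$, for some choice of eigenbasis. This set contains (1) and the reconstruction from any number of leading principal components. It also covers thresholding and nonlinear shrinkage of the eigenvalues, as studied for matrices by Ledoit & Wolf (2012).

### 3·3. The profile estimator

Stack the observations into $Y$ and $X$, and let $\widetilde\Sigma={\rm diag}(\widetilde\Sigma_1,\ldots,\widetilde\Sigma_n)$. Suppose that, for given $\beta$, the fitted values of $\theta$ are $\mathcal S(Y-X\beta)$ for a smoother matrix $\mathcal S$. For a scalar covariate, the profile estimating equation has the solution
$$
\widetilde\beta=\frac{X^{\rm T}\Omega Y}{X^{\rm T}\Omega X},\qquad \Omega=(I-\mathcal S)^{\rm T}\widetilde\Sigma^{-1}(I-\mathcal S). \tag{2}
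$$
We set $|\widetilde\beta|=\infty$ if this expression is undefined. The rank of $\mathcal S$ is at most $d$ for a regression spline with $d$ basis functions. The same holds for a kernel smoother that is computed at $d$ grid points and then linearly interpolated.

## 4. Asymptotic theory

The assumptions are listed in the Appendix. They require $h$ to be nonrandom, with $nh^2/\log n\to\infty$ and $h\log n\to0$. The distribution of the data may change with $n$, provided that the constants in the assumptions do not. Our upper bounds therefore hold uniformly over $\mathcal C(L)$.

The benchmark is the known rate for the unadjusted estimator,
$$
\|\hat{\mathcal R}_0-\mathcal R_0\|_\infty=O_p[h^2+\{\log n/(nh^2)\}^{1/2}]. \tag{3}
$$
It equals $(\log n/n)^{1/3}$ when $h\asymp(\log n/n)^{1/6}$.

**Proposition 1.** *Under Assumptions A1–A6 there are constants $c,C>0$ such that, with probability tending to one,*
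$$
\|\widetilde{\mathcal R}_0-\mathcal R_0\|_\infty\leqslant C\{h^2+(nh^3)^{-1/2}\}.
$$
*If also $nh^7\to0$, then, with probability tending to one,*
$$
\|\widetilde{\mathcal R}_0-\mathcal R_0\|_\infty\geqslant c(nh^3)^{-1/2}.
$$
*In particular, $\widetilde{\mathcal R}_0$ is uniformly consistent if and only if $nh^3\to\infty$.*

At the bandwidth that optimizes (3), truncation raises the error to the exact order $(n\log n)^{-1/4}$, whatever the true covariance in $\mathcal C(L)$.

Informally, the noise contributes about $h^{-1}$ eigenvalues of each sign, with magnitude $(nh)^{-1/2}$. Their contributions nearly cancel on the diagonal, and deleting those of one sign leaves a ridge. The upper bound shows that the deleted mass cannot concentrate near any time point, including the endpoints. No eigenvalue gaps are needed.

One might hope to remove the ridge by discarding the small positive eigenvalues as well. The next result limits all such rules, even those that use the true covariance.

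**Proposition 2.** *Let the times be independent and uniform, let the errors be Gaussian with $\sigma_1^2=1$, and let Assumptions A4–A6 hold. For each $L>0$ there is $c>0$ with the following property. For every bandwidth sequence there are true covariance functions $\mathcal R_{0n}\in\mathcal C(L)$ under which*
$$
{\rm pr}\Big[\inf_{\mathcal M\in\mathfrak A_n}\|\mathcal M-\mathcal R_{0n}\|_\infty\geqslant c\{h^2+(nh)^{-1/3}\}\Big]\to1.
$$

For every $h$ we have $h^2+(nh)^{-1/3}\geqslant n^{-2/7}$. By Proposition 1, this order is attained by (1) with $h\asymp n^{-1/7}$. Hence **the best worst-case uniform rate obtainable by adjusting the eigenvalues is exactly $n^{-2/7}$**. Any estimator that keeps the eigenfunctions and attains the rate $(\log n/n)^{1/3}$ throughout $\mathcal C(L)$ must allow negative eigenvalues.

The proof uses a weak covariance supported on part of the time interval. Every estimated eigenfunction then has a fixed fraction of its energy outside the range of that covariance. Nonnegative weights cannot make these contributions cancel.

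We now turn to the regression problem.

**Proposition 3.** *Under Assumptions A1–A7 there are constants $c_0,c>0$ such that the following statements hold whenever $nh^3\leqslant c_0$.*

(i) *With probability tending to one, every $\hat\Sigma_i$ is positive definite, while at least $cnh$ of the $\widetilde\Sigma_i$ have a negative eigenvalue.*

(ii) *Compute* (2) *from a second, independent sample of $n$ subjects, using $\widetilde{\mathcal R}_0$ and $\hat\sigma^2$ from the first. In the second sample, let the errors be Gaussian given the times, and let the $X_{ij}$ be independent standard normal variables, independent of the times and errors. Let $\mathcal S$ depend only on the first sample and the visit times, and have rank at most $d$, where $1\leqslant d=o(n^2h^5)$. Then*
$$
\lim_{x\downarrow0}\limsup_{n\to\infty}{\rm pr}\{|\widetilde\beta-\beta|\leqslant x(nh^5/d)^{1/2}\}=0.
$$
*Consequently $n^{1/2}|\widetilde\beta-\beta|\to\infty$ in probability.*

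For example, let $h$ be a small multiple of $n^{-1/3}$. The error in $\widetilde\beta$ is then at least of order $n^{-1/3}$ for bounded $d$, and at least of order $n^{-13/30}$ for $d\asymp n^{1/5}$. This bandwidth satisfies the bandwidth condition of Li (2011). There is no contradiction, because his efficiency theorem concerns the unadjusted matrices.

The failure arises because the ridge raises the covariance of two nearby visits while leaving their variances unchanged. Once the ridge exceeds the nugget, the smallest eigenvalue of $\widetilde\Sigma_i$ passes through zero as the visits move apart. Subjects near this crossing receive very large weights.

## 5. Implementation issues

Positive semidefiniteness itself costs nothing in rate if the eigenfunctions are allowed to move. Let $\mathcal R_0^\dagger$ minimize $\|\mathcal M-\hat{\mathcal R}_0\|_\infty$, to within $n^{-1}$, over all continuous covariance functions $\mathcal M$. Since $\mathcal R_0$ is a candidate,
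$$
\|\mathcal R_0^\dagger-\mathcal R_0\|_\infty\leqslant2\|\hat{\mathcal R}_0-\mathcal R_0\|_\infty+n^{-1}.
$$
This is the device used for matrices by Zhao et al. (2014) and Datta & Zou (2017), and on a grid it is a semidefinite program. By Proposition 2, its optimized worst-case rate is polynomially better than that of any eigenvalue adjustment. If (1) is preferred for its simplicity, the bandwidth order for worst-case uniform accuracy is $n^{-1/7}$.

The results have three limitations. Proposition 2 is a worst-case statement, and does not exclude faster rates for a fixed covariance of low rank. Proposition 3(ii) does not cover a regression that reuses the covariance sample. We have also not evaluated the constants, so we make no claim about particular sample sizes.

## Appendix

### Assumptions

*Assumption A1.* The subjects are independent and identically distributed. The vector $T_i$ is exchangeable, with a density bounded away from zero and infinity on $[0,1]^m$. The density $f_2$ of a pair of times is Lipschitz.

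*Assumption A2.* We have $\mathcal R_0\in\mathcal C(L)$, and $\sigma_1^2$ is bounded away from zero and infinity.

*Assumption A3.* For some $C$, $E\{\exp(\epsilon_{ij}^2/C)\mid T_i\}\leqslant C$.

*Assumption A4.* The kernel $K$ is a symmetric density supported on $[-1,1]$, with a Lipschitz second derivative on the real line.

*Assumption A5.* The bandwidth is nonrandom, $nh^2/\log n\to\infty$ and $h\log n\to0$.

*Assumption A6.* Uniformly in $i$ and $j$, $\hat\epsilon_{ij}=\epsilon_{ij}+\Delta(T_{ij})+O_p(n^{-1/2})$. The random function $\Delta$ has Lipschitz constant $O_p(1)$, and $\|\Delta\|_\infty=o_p(n^{-1/4}/\log n)$.

*Assumption A7.* The estimator $\hat\sigma^2$ is uniformly consistent and has Lipschitz constant $o_p(h^{-1})$.

Assumption A6 is trivial for a known mean. It also accommodates the usual working independence rates, for bounded covariates and an initial bandwidth $n^{-\nu}$ with $1/5\leqslant\nu<1/3$. Assumption A7 accommodates a local linear variance estimator with bandwidth at least $h$.

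Throughout, $c$ and $C$ are positive constants that may change from line to line, and "with high probability" means with probability tending to one. Put
$$
\eta=(nh)^{-1/2},\qquad \rho=(nh^2)^{-1/2},\qquad H=(nh^3)^{-1/2},\qquad \delta=h+\rho(\log n)^{1/2}.
$$
Then $H=\eta/h=\rho^2/\eta$ and $\delta\to0$.

We use two published inequalities. For a matrix $V$ with independent centred entries, Latała (2005) gives
$$
E\|V\|\leqslant C\Big\{\max_a\Big(\sum_bEV_{ab}^2\Big)^{1/2}+\max_b\Big(\sum_aEV_{ab}^2\Big)^{1/2}+\Big(\sum_{a,b}EV_{ab}^4\Big)^{1/4}\Big\}. \tag{A1}
$$
Next let $W=\sup_f|\sum_if(\zeta_i)|$, where the $\zeta_i$ are independent, the class of functions is countable, and $Ef(\zeta_i)=0$. Put $v=\sup_f\sum_iEf(\zeta_i)^2$, and let $b$ be the subexponential norm of $\max_i\sup_f|f(\zeta_i)|$. Theorem 4 of Adamczak (2008) gives
$$
{\rm pr}(W\geqslant2EW+x)\leqslant\exp\{-x^2/(4v)\}+3\exp(-cx/b). \tag{A2}
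$$

### Proof of Proposition 1

The smoothing bias has order $h^2$, which can exceed the operator norm of the noise. The first lemma absorbs almost all of it into a positive semidefinite kernel.

**Lemma A1.** *With high probability, $\hat{\mathcal R}_0=B+G$ for symmetric, continuously differentiable kernels $B$ and $G$, and the following statements hold.*

(a) *The kernel $B$ is positive semidefinite, with $\|\partial_s\partial_tB\|_\infty\leqslant C$, $\|B\|\leqslant C\|\mathcal R_0\|$ and $\|B-\mathcal R_0\|_\infty\leqslant Ch^2$.*

(b) *We have $\|G\|\leqslant C(\eta+h^3)$ and $\sup_s\|\partial_sG(s,\cdot)\|\leqslant C(\eta+h^3)h^{-3/2}$.*

(c) *For $a=0,1$, $h^a\|\partial_s^a(\hat{\mathcal R}_0-\mathcal R_0)\|_\infty\leqslant C\{h^2+\rho(\log n)^{1/2}\}$. Moreover, $\sup_s\|\partial_s^2\hat{\mathcal R}_0(s,\cdot)\|\leqslant C(1+\rho h^{-2})$.*

(d) *If $nh^7\to0$, then $\|G\|_2\geqslant c\rho$.*

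*Proof. Step 1: the weights.* Index the $N_R=nm(m-1)$ ordered pairs by $\alpha=(i,j,k)$, and put $T_\alpha=(T_{ij},T_{ik})$. Define
$$
z_\alpha=\{1,(T_{ij}-s)/h,(T_{ik}-t)/h\}^{\rm T},\qquad K_\alpha=K_h(T_{ij}-s)K_h(T_{ik}-t),
$$
$$
S=N_R^{-1}\sum_\alpha z_\alpha z_\alpha^{\rm T}K_\alpha,\qquad w_\alpha(s,t)=N_R^{-1}(1,0,0)S^{-1}z_\alpha K_\alpha.
$$
Then $\hat{\mathcal R}_0=\sum_\alpha w_\alpha\hat\epsilon_{ij}\hat\epsilon_{ik}$.

Consider nonrandom, uniformly bounded functions $g_{s,t}$ supported on $[s-h,s+h]\times[t-h,t+h]$. Suppose that they are Lipschitz in $(s,t)$, with constant at most a power of $n$. Bernstein's inequality and a union bound over a grid give, with high probability and uniformly in $(s,t)$,
$$
\frac1{N_Rh^2}\sum_\alpha g_{s,t}(T_\alpha)=\frac{f_2(s,t)}{h^2}\int_{[0,1]^2}g_{s,t}+O(\delta). \tag{A3}
$$
Likewise, every square of side $h$ contains at most $Cnh^2$ pairs. Applying (A3) to $S$ and its scaled derivatives gives $S\geqslant cI$ and
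$$
|\partial_s^a\partial_t^bw_\alpha(s,t)|\leqslant C\rho^2h^{-a-b}\,1(|T_{ij}-s|\leqslant h,\ |T_{ik}-t|\leqslant h),\qquad a,b\leqslant2. \tag{A4}
$$
Put $\xi_\alpha=\epsilon_{ij}\epsilon_{ik}-\mathcal R_0(T_\alpha)$, and define
$$
\bar{\mathcal R}=\sum_\alpha w_\alpha\mathcal R_0(T_\alpha),\qquad Z=\sum_\alpha w_\alpha\xi_\alpha,\qquad F=\hat{\mathcal R}_0-\bar{\mathcal R}-Z.
$$

*Step 2: the bias.* The weights reproduce linear functions. Taylor's theorem and (A4) therefore give $|\partial_s^a(\bar{\mathcal R}-\mathcal R_0)|\leqslant Ch^{2-a}$ for $a\leqslant2$.

Let $\ell_s(x)$ be $K_h(x-s)$ multiplied by the linear function of $x$ for which $\int_0^1\ell_s=1$ and $\int_0^1(x-s)\ell_s(x)\,dx=0$. Define
$$
B(s,t)=\int_0^1\!\int_0^1\ell_s(x)\ell_t(y)\mathcal R_0(x,y)\,dx\,dy.
$$
This kernel is positive semidefinite, and the Schur test gives $\|B\|\leqslant C\|\mathcal R_0\|$. Reproduction of linear functions gives $|\partial_s^a(B-\mathcal R_0)|\leqslant Ch^{2-a}$ for $a=0,1$.

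We have $\int\partial_s\ell_s=0$ and $\int|\partial_s\ell_s|\leqslant C/h$. In the integral for $\partial_s\partial_tB$ we may thus replace $\mathcal R_0(x,y)$ by
$$
\mathcal R_0(x,y)-\mathcal R_0(s,y)-\mathcal R_0(x,t)+\mathcal R_0(s,t)=O(h^2).
$$
This proves (a).

Put $D=\bar{\mathcal R}-B$, so that $G=D+Z+F$. If $s$ or $t$ lies in $[h,1-h]$, then $\ell_s(x)\ell_t(y)$ is the product kernel multiplied by a linear function, and it reproduces linear functions. It is therefore the bivariate local linear weight for Lebesgue measure.

For $a=0,1$, write $\partial_s^a(\bar{\mathcal R}-\mathcal R_0)$ as the sum of $\partial_s^aw_\alpha$ against the first-order Taylor remainder of $\mathcal R_0$ at $(s,t)$. Apply (A3) to $S$, to $h\partial_sS$, and to the sums containing this remainder divided by $h^2$. The factor $f_2(s,t)$ cancels, leaving the corresponding expression for Lebesgue measure.

Hence $h^a|\partial_s^aD|$ is at most $Ch^2\delta$ outside the four corner squares of side $h$, and at most $Ch^2$ inside them. It follows that
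$$
\|D\|_2\leqslant Ch^3+o(\eta),\qquad \sup_s\|\partial_sD(s,\cdot)\|\leqslant C(h^{3/2}+\rho/h). \tag{A5}
$$

*Step 3: the noise.* Condition on times for which Step 1 holds. Partition $[0,1]$ into $\lceil1/h\rceil$ equal intervals $I_a$. Let $\phi_{ap}$, $p\geqslant0$, be the orthonormal cosine basis on the $h$-neighbourhood of $I_a$ in $[0,1]$. If $T_\alpha\in I_a\times I_b$, two integrations by parts in each variable and (A4) give
$$
w_\alpha=\sum_{p,q}c_{\alpha pq}\,\phi_{ap}\otimes\phi_{bq},\qquad |c_{\alpha pq}|\leqslant\frac{C}{nh(1+p)^2(1+q)^2}.
$$
Fix $j,k,p,q$, and let $V_{ab}$ be the sum of $c_{\alpha pq}\xi_\alpha$ over the subjects with $T_\alpha\in I_a\times I_b$. Distinct entries involve distinct subjects, so they are independent. They are centred, and
$$
EV_{ab}^4\leqslant Cn^{-2}(1+p)^{-8}(1+q)^{-8}.
$$
By (A1), $E\|V\|\leqslant C\eta(1+p)^{-2}(1+q)^{-2}$. The neighbourhoods have bounded overlap, so summing over $j,k,p,q$ gives
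$$
E\|Z\|\leqslant C\eta. \tag{A6}
$$
A direct variance calculation from (A4) also gives $E\|h^a\partial_s^aZ(s,\cdot)\|^2\leqslant C\rho^2$ for $a\leqslant2$.

Now apply (A2), grouping the terms by subject. For $\|Z\|$, use the functionals $\langle u,Zu'\rangle$ with unit $u,u'$. The cell counts and (A4) give $v\leqslant C/n$ and $b\leqslant C\eta^2\log n$, and we take $x=\eta$. For $\|h^a\partial_s^aZ(s,\cdot)\|$ they give $v\leqslant C\eta^2$ and $b\leqslant C\rho\eta\log n$, and we take $x=\rho$.

In both cases the tail probability is at most $\exp(-c/h)+3\exp\{-c/(\eta\log n)\}$, which decays faster than every power of $n$. Taking a union bound over a grid, and using Bernstein's inequality for pointwise values, we obtain with high probability
$$
\|Z\|\leqslant C\eta,\qquad \sup_s\|h^a\partial_s^aZ(s,\cdot)\|\leqslant C\rho,\qquad \|h^a\partial_s^aZ\|_\infty\leqslant C\rho(\log n)^{1/2}. \tag{A7}
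$$

For a lower bound, the products $e_{ij}e_{ik}$, $j<k$, are uncorrelated with each other and with the remaining terms of $Z$. When $|s-t|>2h$, at most one of $w_{ijk}(s,t)$ and $w_{ikj}(s,t)$ is nonzero. The weights sum to one, and at most $Cnh^2$ of them are nonzero. Hence, for such $(s,t)$,
$$
EZ(s,t)^2\geqslant c\sum_\alpha w_\alpha(s,t)^2\geqslant c\rho^2.
$$
Write $Z=\sum_iZ_i$ by subject. Then $E\|Z_i\|_2^4\leqslant C(nh)^{-4}$, and the support of $Z_i$ meets at most $Cnh^2$ of the other supports. Thus ${\rm var}(\|Z\|_2^2)\leqslant Cn^2h^2(nh)^{-4}=o(\rho^4)$, and $\|Z\|_2\geqslant c\rho$ with high probability.

*Step 4: the residuals.* We show that
$$
\|h^a\partial_s^aF\|_\infty=o_p(\eta),\qquad a\leqslant2. \tag{A8}
$$
In Assumption A6 we may replace $\Delta$ by a step function on intervals of length about $n^{-1/2}$. By (A4) and Bernstein's inequality, $\sum_\alpha|h^a\partial_s^aw_\alpha|(1+|\epsilon_{ij}|+|\epsilon_{ik}|)$ is uniformly bounded with high probability. The remainder in Assumption A6 and the quadratic terms therefore contribute $O_p(n^{-1/2}+\|\Delta\|_\infty^2)=o_p(\eta)$.

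It remains to bound $\sum_\alpha h^a\partial_s^aw_\alpha\,\Delta(T_{ij})\epsilon_{ik}$, and the similar sum with the roles of the two visits exchanged. Split the sum according to the short interval containing $T_{ij}$. At most $Cn^{1/2}h$ intervals contribute, and with high probability each contributes at most $C(n^{1/2}h+\log n)$ terms.

After the value of $\Delta$ is factored out, the sub-Gaussian tail bound makes each piece uniformly at most $C\rho^2(n^{1/2}h)^{1/2}\log n$. The total is at most $C\|\Delta\|_\infty n^{1/4}\eta\log n=o_p(\eta)$, which proves (A8).

Parts (b)–(d) follow by combining Steps 2–4. □

The second lemma is deterministic. For a self-adjoint operator $A$, write $A=A_+-A_-$ for its decomposition into positive and negative parts.

**Lemma A2.** *Let $A=B+G$, where $B$ is positive semidefinite, $\|\partial_s\partial_tB\|_\infty\leqslant C$ and $G$ is symmetric. Suppose that $\|G\|\leqslant\kappa_0\leqslant1$ and $\sup_s\|\partial_sG(s,\cdot)\|\leqslant\kappa_1$. Then $A_-$ has a continuous kernel, and*
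$$
\|A_-\|_\infty\leqslant C(\kappa_0^{2/3}+\kappa_0^{1/3}\kappa_1^{2/3}).
$$
*If also $\sup_s\|\partial_s^2A(s,\cdot)\|\leqslant\kappa_2$ for some $\kappa_2\geqslant\kappa_0$, then $\|\partial_sA_-\|_\infty\leqslant C\kappa_0^{1/5}\kappa_2^{4/5}$.*

*Proof.* Let $\Pi_y$ be the spectral projection of $A$ for $(-\infty,-y)$. Since $A\geqslant-\kappa_0I$,
$$
A_-=\int_0^{\kappa_0}\Pi_y\,dy.
$$
A unit function $f$ in the range of $\Pi_y$ equals $Au$ for some $u$ in that range with $\|u\|\leqslant1/y$. As $\langle u,Au\rangle\leqslant0$, we have $\langle u,Bu\rangle\leqslant\kappa_0/y^2$. The Cauchy–Schwarz inequality for $B$ gives
$$
|Bu(s)-Bu(t)|^2\leqslant\{B(s,s)-2B(s,t)+B(t,t)\}\langle u,Bu\rangle\leqslant C(s-t)^2\kappa_0/y^2.
$$
Thus $f$ has Lipschitz constant at most $\Lambda/y$, where $\Lambda=C\kappa_0^{1/2}+\kappa_1$.

Averaging over an interval of length $v\leqslant1$ gives $\|f\|_\infty\leqslant v^{-1/2}+v\Lambda/y$. Now $\Pi_y(t,t)$ is the supremum of $f(t)^2$ over these unit functions. Optimizing $v$ therefore yields
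$$
\|\Pi_y\|_\infty\leqslant C\{1+(\Lambda/y)^{2/3}\}.
$$
Integration over $y$ proves continuity and the first bound.

For the second bound, $\|f''\|_\infty\leqslant\kappa_2/y$. Linear approximation on an interval of length $v$ gives
$$
\|f\|_\infty+v\|f'\|_\infty\leqslant C(v^{-1/2}+v^2\kappa_2/y).
$$
Take $v=(y/\kappa_2)^{2/5}$. Then
$$
|\partial_s\Pi_y(s,t)|\leqslant\sup_f|f'(s)|\,\sup_f|f(t)|\leqslant C(\kappa_2/y)^{4/5},
$$
and we integrate again. □

*Proof of the proposition.* Put $\mathcal N=(\hat{\mathcal R}_0)_-$, so that $\widetilde{\mathcal R}_0=\hat{\mathcal R}_0+\mathcal N$. Apply Lemma A2 with $\kappa_0=C(\eta+h^3)$ and $\kappa_1=\kappa_0h^{-3/2}$. With high probability,
$$
\|\mathcal N\|_\infty\leqslant C(H+h^2). \tag{A9}
$$
Since $\rho(\log n)^{1/2}=o(H)$, Lemma A1(c) gives the upper bound.

Suppose now that $nh^7\to0$. Then $h^3=o(\eta)$ and $h^2=o(H)$. Choose integers $q$ with $qh\to0$ and $q^{-2}=o(H)$. Let $P$ project onto the step functions on $q$ equal intervals, and put $G_q=(I-P)G(I-P)$. The bound on the increments of $B$ gives
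$$
{\rm tr}\{(I-P)B(I-P)\}\leqslant Cq^{-2}.
$$
The kernel $G$ is continuously differentiable, and hence of trace class. By Lemma A1,
$$
\|G_q\|_2^2\geqslant\|G\|_2^2-2q\|G\|^2\geqslant c\rho^2,\qquad |{\rm tr}\,G_q|\leqslant\|G\|_\infty+q\|G\|=o(H).
$$
Therefore
$$
2\,{\rm tr}(G_q)_-=\|G_q\|_1-{\rm tr}\,G_q\geqslant\|G_q\|_2^2/\|G_q\|-o(H)\geqslant cH.
$$
The negative spectral projection $\Pi$ of $G_q$ satisfies $\Pi\leqslant I-P$. Hence
$$
\int_0^1\mathcal N(t,t)\,dt\geqslant-{\rm tr}(\Pi\hat{\mathcal R}_0)\geqslant{\rm tr}(G_q)_--Cq^{-2}\geqslant cH. \tag{A10}
$$
Together with Lemma A1(c), this proves the lower bound. If $nh^3$ does not tend to infinity, apply that bound along a subsequence on which $nh^3$ is bounded. □

### Proof of Proposition 2

Fix a smooth function $\phi$ of unit norm with compact support in $(0,1)$. Let $c_1>0$ be a small constant, chosen in Case 2.

*Case 1: $nh^7\geqslant c_1$.* Here $\eta\leqslant Ch^3$ and $(nh)^{-1/3}\leqslant Ch^2$. Take $\mathcal R_0=\lambda\phi\otimes\phi$, with a fixed $\lambda>0$ small enough that $\mathcal R_0\in\mathcal C(L)$.

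For small $h$, $B=\lambda(K_h*\phi)\otimes(K_h*\phi)$, and with high probability $\|G\|\leqslant Ch^3$. Writing $\sigma_K^2=\int u^2K(u)\,du$, we have, in operator norm,
$$
\mathcal R_0\hat{\mathcal R}_0-\hat{\mathcal R}_0\mathcal R_0=\tfrac12\lambda^2\sigma_K^2h^2(\phi\otimes\phi''-\phi''\otimes\phi)+o(h^2).
$$
The leading operator is nonzero, because compact support prevents $\phi''$ from being a multiple of $\phi$. If $\mathcal M$ commutes with $\hat{\mathcal R}_0$, the left side has norm at most $2\|\hat{\mathcal R}_0\|\,\|\mathcal M-\mathcal R_0\|$. Hence $\|\mathcal M-\mathcal R_0\|_\infty\geqslant ch^2$.

*Case 2: $nh^7<c_1$.* Put $r=\lceil\eta^{-1/3}\rceil$, so that $rh\leqslant2c_1^{1/6}$ for large $n$. The functions
$$
\phi_l(t)=(4r)^{1/2}\phi\{4r(t-1/8)-l+1\},\qquad l=1,\ldots,r,
$$
are orthonormal, with disjoint supports in $[1/8,3/8]$. Let $Q$ project onto their span.

Take $\mathcal R_0=\lambda Q$, where $\lambda$ is a sufficiently small multiple of $r^{-3}$. Then $\mathcal R_0\in\mathcal C(L)$ and $\lambda r\geqslant c\eta^{2/3}$. By Lemma A1, $\|\hat{\mathcal R}_0\|\leqslant C\eta$ with high probability.

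Choose $J\asymp h^{-1}$ intervals of length $h$ in $[5/8,7/8]$, separated by gaps longer than $2h$. Let $g_a$ be their normalized indicators, and define $Uf=(\langle g_a,f\rangle)_{a\leqslant J}$. Then $\|U\|\leqslant1$ and $UQ=0$.

For $u$ in the range of $Q$, we have $\|K_h*u-u\|\leqslant h\|u'\|\leqslant Chr\|u\|$. We may therefore choose $c_1$ so that $r\leqslant J/4$ and $\|K_h*u\|\geqslant\|u\|/2$ on that range. We claim that, with high probability,
$$
\|U\hat{\mathcal R}_0u\|\geqslant c\eta\|u\|\qquad\text{for all }u\text{ in the range of }Q. \tag{A11}
$$

First we simplify the operator. We have $U\bar{\mathcal R}=0$, and $\|F\|=o_p(\eta)$ by (A8). In the interior of the square, $ES={\rm diag}(1,\sigma_K^2,\sigma_K^2)$. By (A3), the differences $w_\alpha-N_R^{-1}K_\alpha$ thus satisfy (A4) there with an extra factor $\delta$.

Multiply these differences by a fixed smooth cutoff that equals one on $[1/8,7/8]^2$ and vanishes near the boundary. Repeating the proof of (A6) shows that
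$$
\|U(\hat{\mathcal R}_0-Z^\circ)Q\|=o_p(\eta),\qquad Z^\circ=N_R^{-1}\sum_\alpha K_\alpha\xi_\alpha.
$$
In the basis $\phi_1,\ldots,\phi_r$, the $a$th row of $UZ^\circ Q$ is
$$
N_R^{-1}\sum_{i,j}\epsilon_{ij}(K_h*g_a)(T_{ij})\,y_{ij}^{\rm T},\qquad y_{ij}=\sum_{k\ne j}\epsilon_{ik}\{(K_h*\phi_l)(T_{ik})\}_{l\leqslant r}.
$$
Condition on all the times and on the errors at times below $1/2$. The remaining errors are independent standard normal variables, and the functions $K_h*g_a$ have disjoint supports. The rows are therefore independent centred Gaussian vectors, with covariance matrices
$$
\Gamma_a=N_R^{-2}\sum_{i,j}(K_h*g_a)(T_{ij})^2y_{ij}y_{ij}^{\rm T}.
$$

Unconditionally, $y_{ij}$ is independent of $T_{ij}$, and $E\|y_{ij}\|^4\leqslant Cr^2$. The unit nugget and our choice of $c_1$ give $E(y_{ij}y_{ij}^{\rm T})\geqslant I/4$. Consequently
$$
E\Gamma_a\geqslant cn^{-1}I,\qquad E\|\Gamma_a-E\Gamma_a\|_2^2\leqslant Cr^2/(n^3h)=o(n^{-2}).
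$$
By Markov's inequality, with high probability at least half of the $\Gamma_a$ are bounded below by $cn^{-1}I$.

On this event, fix a unit $u$ in the range of $Q$ and a small $x>0$. Bounding the Gaussian density of the corresponding coordinates by its maximum shows that the conditional probability of $\|UZ^\circ u\|\leqslant x\eta$ is at most $(Cx)^{J/2}$.

With high probability, $\|UZ^\circ Q\|\leqslant C_1\eta$ for a constant $C_1$. The unit sphere in the range of $Q$ has an $x/(2C_1)$-net with at most $(C/x)^{J/4}$ points. For a sufficiently small fixed $x$, the union bound over this net tends to zero. This proves (A11).

Now let $\psi$ be any unit eigenfunction of $\hat{\mathcal R}_0$, with eigenvalue $\omega$. We deduce its delocalization from the invertibility of a rectangular block, an idea used for random matrices by Rudelson & Vershynin (2016). Since $UQ=0$,
$$
U\hat{\mathcal R}_0Q\psi=\omega U(I-Q)\psi-U\hat{\mathcal R}_0(I-Q)\psi.
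$$
By (A11), $c\eta\|Q\psi\|\leqslant C\eta\|(I-Q)\psi\|$. Thus $\|(I-Q)\psi\|^2\geqslant c$ simultaneously for all unit eigenfunctions. Summing with nonnegative weights gives
$$
{\rm tr}\{\mathcal M(I-Q)\}\geqslant c\,{\rm tr}\,\mathcal M,\qquad\mathcal M\in\mathfrak A_n.
$$

Let $\varepsilon=\|\mathcal M-\mathcal R_0\|_\infty$. Mercer's theorem and $\iint|Q(s,t)|\,ds\,dt\leqslant1$ imply
$$
|{\rm tr}\,\mathcal M-\lambda r|\leqslant\varepsilon,\qquad |{\rm tr}(\mathcal MQ)-\lambda r|\leqslant\varepsilon.
$$
Therefore $2\varepsilon\geqslant c(\lambda r-\varepsilon)$, and so $\varepsilon\geqslant c(nh)^{-1/3}$. Since $h^2\leqslant C(nh)^{-1/3}$ in this case, the proof is complete. □

### Proof of Proposition 3

Take $c_0\leqslant1$. By (A9), (A10) and Lemma A2 with $\kappa_0=C\eta$ and $\kappa_2=C\eta h^{-5/2}$, with high probability
$$
\|\mathcal N\|_\infty\leqslant CH,\qquad {\rm tr}\,\mathcal N\geqslant cH,\qquad \|\partial_s\mathcal N\|_\infty\leqslant CH/h. \tag{A12}
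$$
Also $\|\mathcal N\|_2^2\leqslant\|\mathcal N\|\,{\rm tr}\,\mathcal N\leqslant C\rho^2$. These constants do not depend on $c_0$. The first two bounds show that, for some $c_2>0$, the set
$$
\mathcal A=\{t:\mathcal N(t,t)\geqslant2c_2H\}
$$
has measure bounded away from zero.

Uniformly in the times, $\hat\Sigma_i=\Sigma_i+o_p(1)$ and $\Sigma_i\geqslant cI$. All the $\hat\Sigma_i$ are therefore positive definite with high probability.

If $T_{i1}$ and $T_{i2}$ lie within $ch$ of the same point of $\mathcal A$, then $\mathcal N(T_{i1},T_{i2})\geqslant c_2H$ by (A12). For $v=2^{-1/2}(1,-1,0,\ldots,0)^{\rm T}$, it follows that
$$
v^{\rm T}\widetilde\Sigma_iv\leqslant\|\sigma_1^2\|_\infty-c_2H+o_p(1). \tag{A13}
$$
Choose $c_0$ so small that $c_2H\geqslant2\|\sigma_1^2\|_\infty$. There are at least $c/h$ disjoint squares of side $ch$ on which (A13) applies. By Bernstein's inequality, with high probability every square of that size contains at least $cnh^2$ of the points $(T_{i1},T_{i2})$. This proves (i).

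For (ii), condition on a first sample for which these bounds hold. Let $\lambda(T)$ be the smallest eigenvalue of the adjusted matrix at the times $T=(T_1,\ldots,T_m)$, and put
$$
\tau=h/H=(nh^5)^{1/2}.
$$
By (A12), Lemma A1(c) and Assumption A7, $\lambda(T)$ has Lipschitz constant at most $C/\tau$.

For a small fixed $c_3>0$, the inequality $\lambda(T)<c_3$ forces $|\mathcal N(T_j,T_k)|\geqslant c$ for some $j\ne k$. Hence
$$
{\rm pr}\{\lambda(T)<c_3\}\leqslant C\|\mathcal N\|_2^2\leqslant C\rho^2\to0. \tag{A14}
$$
On the other hand, (A13) gives $\lambda(T)<0$ when $T_2=T_1\in\mathcal A$. The continuous function $T_2\mapsto\lambda(T)$ therefore has a zero for a set of $(T_1,T_3,\ldots,T_m)$ whose measure is bounded away from zero. The Lipschitz bound and Assumption A1 now give
$$
{\rm pr}\{|\lambda(T)|\leqslant x\}\geqslant c\tau x,\qquad0<x\leqslant1.
$$

Take $x=Md/(n\tau)$ for a fixed $M$. This tends to zero because $d=o(n\tau^2)$. The number of subjects in the second sample with $|\lambda(T_i)|\leqslant x$ is binomial, with mean at least $cMd$. For large $M$, it is at least $3d$ with probability arbitrarily close to one.

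We may assume that $\widetilde\Sigma$ is invertible, since otherwise $|\widetilde\beta|=\infty$. On the event just described, $\widetilde\Sigma^{-1}$ has at least $3d$ singular values no smaller than $1/x$. The matrix $\Omega-\widetilde\Sigma^{-1}$ has rank at most $2d$, so $\Omega$ has at least $d$ such singular values. Thus
$$
n/\|\Omega\|_2=O_p(d^{1/2}/\tau). \tag{A15}
$$

By (A14) and the same rank bound, $\Omega$ has $O_p(n\rho^2+d)=O_p(h^{-2})$ eigenvalues of modulus greater than $1/c_3$. Let $\Pi$ project onto their eigenvectors. Since $X$ is standard normal and independent of $\Omega$,
$$
|X^{\rm T}\Omega X|\leqslant c_3^{-1}\|X\|^2+\|\Pi X\|\,\|\Omega X\|=O_p(n)+O_p(h^{-1})\|\Omega X\|.
$$
Moreover, for every $t>0$,
$$
E\{\exp(-t\|\Omega X\|^2/\|\Omega\|_2^2)\mid\Omega\}\leqslant(1+2t)^{-1/2},
$$
so $\|\Omega\|_2/\|\Omega X\|=O_p(1)$. Combining these bounds with (A15) and $\tau\leqslant h$ gives
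$$
|X^{\rm T}\Omega X|/\|\Omega X\|=O_p(d^{1/2}/\tau).
$$

Given the first sample, the times and $X$, the estimator $\widetilde\beta$ is normal. Its standard deviation is at least $c\|\Omega X\|/|X^{\rm T}\Omega X|$, because $\Sigma_i\geqslant cI$. Whatever its mean, its conditional density is therefore bounded by a variable of order $O_p(d^{1/2}/\tau)$.

Integrating this density over an interval of length $2x\tau/d^{1/2}$ proves the displayed limit in (ii). The last assertion follows from $n\tau^2/d\to\infty$. □
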